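\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Md}{\mathcal{M}_d}

\title{An elementary proof of local stability for multi-UAV shield formations on quadric surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Guinaldo, S\'anchez-Moreno, Zaragoza and Ma\~nas-\'Alvarez for single-integrator agents that deploy over a quadric surface under a gradient control law. For any undirected graph, any positive gains and any target distances that can be realized on the quadric, the set of desired formations is locally asymptotically stable, and every trajectory starting close enough to a desired formation converges to one. No rigidity or rank condition is needed. The key step is that the reciprocal of a nonzero real polynomial $W$ is a polynomial in the variables and in the quotients $\partial_iW/W$. We prove this by computing one trace in two ways, which gives the {\L}ojasiewicz gradient inequality for the potential by linear algebra. Finally, an example shows that the stability need not be exponential, even for a Delaunay triangulation.
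\end{abstract}

\section{Introduction}

A team of unmanned aerial vehicles (UAVs) can guard an area by spreading over a surface that encloses it. Guinaldo et al.\ \cite{Guinaldo} model such a \emph{shield} as a quadric and connect the agents by a Delaunay triangulation. Each agent descends the gradient of a potential that penalizes the errors in the distances to its neighbors and its deviation from the quadric. Their main result \cite[Theorem 2]{Guinaldo} states that the desired formation is locally asymptotically stable.

Results of this type are usually obtained from rigidity. Krick et al.\ \cite{Krick} treat infinitesimally rigid formations by linearization and center manifold theory. Later Lyapunov and geometric arguments give exponential convergence, again for nondegenerate targets \cite{Sun,Theran}. The proof in \cite{Guinaldo} follows \cite{Krick}: it counts edges, studies the rank of an augmented rigidity matrix according to the symmetries of the quadric, and passes to a center manifold. However, rigidity on a surface is delicate \cite{Nixon}, and the Delaunay property does not ensure the nondegeneracy that this method needs (see Section~\ref{sec:example}).

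Degenerate targets can be handled with the gradient inequality of {\L}ojasiewicz \cite{Loj}, which Absil and Kurdyka \cite{AK} used to show that local minima of analytic functions are stable. The theorem of \cite{Guinaldo} follows quickly from that inequality, but the inequality then contains all the difficulty. Its standard proofs rely on semianalytic or subanalytic geometry \cite{Loj,BM}, on semialgebraic or o-minimal geometry \cite{DK,Kurdyka}, on resolution of singularities \cite{Feehan}, or on the theory of integral closure of ideals \cite{LT}. The more elementary proof in \cite[Section 2]{Denkowski} requires an isolated complex critical point, which excludes formations that can rotate.

In this paper, we prove the stability theorem in full, using only that the potential is a nonnegative polynomial. The proof consists of an algebraic identity (Lemma~\ref{lem:identity}), the estimate obtained by taking absolute values in it (Lemma~\ref{lem:gradient}), and an integration along trajectories (Theorem~\ref{thm:main}). It takes about one page. Beyond calculus, its tools are the trace of a matrix and the basic existence and uniqueness theory of differential equations. It needs no rank computation, case analysis or center manifold, and none of the theories listed above.

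As for the origin of the ideas, Lemma~\ref{lem:gradient} is the inequality of {\L}ojasiewicz, and the integration step is his length argument, as used in \cite{AK}. Lemma~\ref{lem:identity} is a variant of the classical fact that a function germ vanishing at a point is integral over its Jacobian ideal, which is normally proved with arcs or valuations \cite{LT}, \cite[Chapter 7]{HS}. Our contribution is the direct proof of Lemma~\ref{lem:identity}, which we have not found in the literature. Its ingredients are familiar: one moves variables into the ground field to reach finite dimension, and then takes a trace, as in the proof that $XY-YX=I$ has no matrix solution in characteristic zero and in Tate's approach to residues \cite{Tate}. Traces also appear in recent work on a different question about Jacobian ideals \cite{Zhang}.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} describes the problem. Section~\ref{sec:control} contains the control law and its stability analysis. Section~\ref{sec:example} presents a degenerate shield, and Section~\ref{sec:conclusions} concludes. The two longer proofs are in the Appendix.

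\section{Preliminaries}\label{sec:prelim}

\subsection{Polynomials and rational functions}
We write $\R[x]$ and $\R(x)$ for the polynomials and the rational functions in $x=(x_1,\dots,x_n)$, and $\partial_i$ for $\partial/\partial x_i$. If $K$ is a subfield of $\R(x)$ and $\Gamma\subset\R(x)$ is finite, then $K[\Gamma]$ is the ring of polynomial expressions in the elements of $\Gamma$ with coefficients in $K$, and $K(\Gamma)$ is its field of fractions. Both lie in $\R(x)$, so they have no zero divisors.

\subsection{Stability}
\begin{definition}\label{def:las}
A set $\mathcal{M}$ of equilibria is \emph{locally asymptotically stable} if every neighborhood $U$ of $\mathcal{M}$ contains a neighborhood $U'$ of $\mathcal{M}$ such that each solution starting in $U'$ stays in $U$ for all $t\geq0$ and converges to a point of $\mathcal{M}$.
\end{definition}

\section{Problem description}\label{sec:problem}

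\subsection{Agents model}
There are $N$ agents, with positions $p_i=(p_{x,i},p_{y,i},p_{z,i})\in\R^3$ and dynamics
\begin{equation}\label{eq:agents}
\dot p_i=u_i,\qquad i=1,\dots,N.
\end{equation}
We write $p=(p_1,\dots,p_N)\in\R^{3N}$. The agents interact through an undirected graph $\mathcal{G}$ with a nonempty edge set $\mathcal{E}$, and $\mathcal{N}_i$ is the set of neighbors of agent $i$. Each edge has a target length $d_{ij}^*$ and an error $e_{ij}=\|p_i-p_j\|^2-(d_{ij}^*)^2$.

\subsection{Shield model}
The shield is the zero set $\mathcal{S}\subset\R^3$ of
\[
f_{\mathcal S}(q)=q^\top Q_1q+Q_2,\qquad Q_1=Q_1^\top\in\R^{3\times3},\quad Q_2\in\R.
\]
In \cite{Guinaldo}, the quadric is connected and in normal form, and $\mathcal{G}$ is a Delaunay triangulation of points on it. We do not need these restrictions.

\subsection{Problem statement}
The set of desired formations is
\[
\Md=\{p:\ e_{ij}=0\ \text{for all }(i,j)\in\mathcal{E},\quad f_{\mathcal S}(p_i)=0\ \text{for all }i\}.
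\]
We assume that $\Md\neq\emptyset$, which is automatic when the target distances are measured between points of $\mathcal{S}$. The problem is to show that the control law below makes $\Md$ locally asymptotically stable.

\section{Control law}\label{sec:control}

For gains $\kappa_1,\kappa_2>0$, the potential and the control law of \cite{Guinaldo} are
\begin{align}
W(p)&=\frac{\kappa_1}{4}\sum_{(i,j)\in\mathcal{E}}e_{ij}^2+\frac{\kappa_2}{4}\sum_{i=1}^Nf_{\mathcal S}(p_i)^2,\label{eq:W}\\
u_i&=-\nabla_{p_i}W=-\kappa_1\sum_{j\in\mathcal{N}_i}e_{ij}\,(p_i-p_j)-\kappa_2f_{\mathcal S}(p_i)\,Q_1p_i.\label{eq:u}
\end{align}
Thus $W$ is a nonzero, nonnegative polynomial in $n=3N$ variables, with zero set $\Md$, and the closed loop satisfies
\begin{equation}\label{eq:flow}
\dot p=-\nabla W(p),\qquad \dot W=-\|\nabla W(p)\|^2.
\end{equation}
The points of $\Md$ minimize $W$, so they are equilibria.

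\subsection{Stability analysis}

We need a lower bound for $\|\nabla W\|$ where $W$ is small. It comes from the following identity.

\begin{lemma}\label{lem:identity}
Let $W\in\R[x]$ be nonzero, and put $y_i=\partial_iW/W$. There is a real polynomial $P$ in $2n$ variables such that
\begin{equation}\label{eq:identity}
\frac1W=P(x_1,\dots,x_n,y_1,\dots,y_n).
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For instance, $W=x_1^2+x_2^2$ gives $1/W=(y_1^2+y_2^2)/4$. The identity forces $y=\nabla W/W$ to be large wherever $W$ is small and $x$ is bounded.

\begin{lemma}\label{lem:gradient}
Let $W\in\R[x]$ be nonzero and let $B\subset\R^n$ be bounded. There are $C>0$ and an integer $m\geq1$ such that
\begin{equation}\label{eq:gradient}
\|\nabla W\|\geq\frac{W}{(CW)^{1/m}}\qquad\text{at every point of $B$ where } 0<CW<1.
\end{equation}
\end{lemma}
\begin{proof}
Take $P$ from Lemma~\ref{lem:identity} and $m\geq\max(1,\deg P)$. Since $B$ is bounded, there is $C>0$ with $|P(x,y)|\leq C\max(1,\|y\|)^m$ for all $x\in B$ and $y\in\R^n$. At a point of $B$ where $W>0$, identity \eqref{eq:identity} gives
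\[
1\leq CW\max\bigl(1,\|\nabla W\|/W\bigr)^m.
\]
If $CW<1$, the maximum cannot be $1$, and \eqref{eq:gradient} follows.
\end{proof}

We can now state the main result, which contains \cite[Theorem 2]{Guinaldo}.

\begin{theorem}\label{thm:main}
Consider the agents \eqref{eq:agents} under the control law \eqref{eq:u}, with $\kappa_1,\kappa_2>0$ and $\Md\neq\emptyset$. For every bounded set $\Omega\subset\R^{3N}$ and every $\varepsilon>0$ there is $\eta>0$ with the following property. Each solution with $p(0)\in\Omega$ and $W(p(0))<\eta$ exists for all $t\geq0$, satisfies
\[
\int_0^\infty\|\dot p(t)\|\,dt<\varepsilon,
\]
and converges to a point of $\Md$. In particular, every $p^*\in\Md$ is Lyapunov stable, and $\Md$ is locally asymptotically stable.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
For a sphere or an ellipsoid, the set $\{W\leq1\}$ is bounded, so the condition $p(0)\in\Omega$ can be dropped. The same holds for a circular or elliptic cylinder and a connected graph. In that case $\{W\leq1\}$ is bounded up to translations along the axis, and these commute with the dynamics.
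\end{remark}

\begin{remark}
By Lyapunov stability, the limit is close to $p^*$ when $p(0)$ is. Hence, if the only points of $\Md$ near $p^*$ are its images under symmetries of $\mathcal{S}$, the agents converge to such an image. If $p^*$ is isolated in $\Md$, it is an asymptotically stable equilibrium in the classical sense.
\end{remark}

\section{A degenerate example}\label{sec:example}

This section is not used in the proof. It shows that the shorter arguments available for nondegenerate targets cannot give the whole theorem.

Let $Q_1=\operatorname{diag}(1,1,4)$ and $Q_2=-1$. Take $N=4$, the complete graph, and the target distances of
\[
p_1^*=(-1,0,0),\qquad p_{2}^*=(\tfrac12,\tfrac{\sqrt3}{2},0),\qquad p_{3}^*=(\tfrac12,-\tfrac{\sqrt3}{2},0),\qquad p_4^*=(0,0,\tfrac12).
\]
The shield consists of the three triangles that contain agent $4$. The triangle $\{2,3,4\}$ has circumcenter $(\frac58,0,-\frac18)$ and squared circumradius $\frac{50}{64}$, while the squared distance from that center to $p_1^*$ is $\frac{170}{64}$. By symmetry, all three triangles satisfy the Delaunay condition of \cite{Guinaldo}.

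In any $p\in\Md$, agents $1,2,3$ form an equilateral triangle of circumradius $1$. If $g$ is its centroid, then
\[
0=\sum_{i=1}^3f_{\mathcal S}(p_i)=3\|g\|^2+3\sum_{i=1}^3p_{z,i}^2.
\]
So these agents lie on the equator, agent $4$ lies at a pole, and $\Md$ is a finite union of circles.

Now let $p^\theta$ be $p^*$ rotated by a small angle $\theta$ about the $y$ axis. All edge errors vanish and $|f_{\mathcal S}(p_i^\theta)|\leq3\sin^2\theta$, whereas agent $1$ is at distance $|\sin\theta|$ from the plane of the equator. Therefore
\[
W(p^\theta)=O(\theta^4),\qquad \dist(p^\theta,\Md)\geq|\sin\theta|.
\]
The kernel of the Hessian of $W$ at $p^*$ thus contains a direction that is not tangent to $\Md$. The center manifold argument of \cite{Krick}, which \cite{Guinaldo} invokes for this case as well, requires that no such direction exist.

Moreover, for the solution starting at $p^\theta$ and any fixed $T>0$, \eqref{eq:flow} and the Cauchy--Schwarz inequality give
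\[
\|p(T)-p(0)\|\leq\sqrt{T\,W(p^\theta)}=O(\theta^2).
\]
Hence $\dist(p(T),\Md)/\dist(p(0),\Md)\to1$ as $\theta\to0$. Since $T$ is arbitrary, no estimate $\dist(p(t),\Md)\leq c\,e^{-\lambda t}\dist(p(0),\Md)$ with $\lambda>0$ holds near $p^*$. Theorem~\ref{thm:main} nevertheless applies.

\section{Conclusions}\label{sec:conclusions}

We have proved that realizable shield formations are locally asymptotically stable under the control law \eqref{eq:u}, by a trace computation and one differential inequality. The same argument applies to the zero set of any nonnegative polynomial potential under its gradient flow. It gives no explicit value for $m$ or for the size of the region of attraction. Like \cite[Theorem 2]{Guinaldo}, the result concerns the control law without the repulsive term that is added there for truncated surfaces.

\section*{Appendix. Proofs}

\subsection*{Proof of Lemma \ref{lem:identity}}

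Let $\Gamma=\{x_1,\dots,x_n,y_1,\dots,y_n\}\subset\R(x)$ and suppose that $1/W\notin\R[\Gamma]$.

\emph{Step 1: reduction to finite dimension.} Choose a maximal subset $Z\subseteq\Gamma$ such that
\[
1/W\notin A:=K[\Gamma],\qquad\text{where }K:=\R(Z).
\]
This is possible because the empty set has this property. For $g\in\Gamma\setminus Z$, maximality gives $1/W\in K(g)[\Gamma]$. Clearing denominators, we get a nonzero polynomial $h$ over $K$ with $h(g)/W\in A$, that is, $h(g)\in WA$. The elements of $Z$ lie in $K$. So each of the finitely many generators of the $K$-algebra $A/WA$ is a root of a nonzero polynomial over $K$, and
\[
r:=\dim_K A/WA
\]
is finite. Also $r\geq1$, because $1\notin WA$.

\emph{Step 2: the trace.} Let $b_1,\dots,b_r\in A$ represent a basis of $A/WA$. Since $A$ has no zero divisors, multiplication by $W$ is an isomorphism from $A/WA$ onto $WA/W^2A$. Hence $b_1,\dots,b_r,Wb_1,\dots,Wb_r$ represent a basis of $A/W^2A$. In this basis, multiplication by $a\in A$ has a matrix of the form
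\[
\begin{pmatrix}M(a)&0\\ D(a)&M(a)\end{pmatrix},\qquad M(a),\,D(a)\in K^{r\times r}.
\]
The maps $M$ and $D$ are $K$-linear, with $D(1)=0$, $M(W)=0$ and $D(W)=I_r$. Multiplying two such matrices gives
\[
M(ac)=M(a)M(c),\qquad D(ac)=D(a)M(c)+M(a)D(c).
\]
These rules imply a chain rule under the trace:
\begin{equation}\label{eq:chain}
\tr D(F)=\sum_{i=1}^n\tr\bigl(M(\partial_iF)\,D(x_i)\bigr)\qquad\text{for all }F\in\R[x].
\end{equation}
Indeed, by linearity it suffices to consider a monomial $F=x_{i_1}\cdots x_{i_k}$. Then
\[
D(F)=\sum_{l=1}^kM(x_{i_1}\cdots x_{i_{l-1}})\,D(x_{i_l})\,M(x_{i_{l+1}}\cdots x_{i_k}),
\]
and by cyclicity the $l$-th term has trace $\tr\bigl(M(F/x_{i_l})D(x_{i_l})\bigr)$. Summing over $l$ gives \eqref{eq:chain}.

Take $F=W$ in \eqref{eq:chain}. The left side is $\tr I_r=r$. The right side is $0$, because $M(\partial_iW)=M(W)M(y_i)=0$. As $K$ contains $\R$, this contradicts $r\geq1$. \qed

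\subsection*{Proof of Theorem \ref{thm:main}}

Let $B$ be a closed ball containing every point within distance $\varepsilon$ of $\Omega$, and take $C$ and $m$ from Lemma~\ref{lem:gradient}. Put $V=m(CW)^{1/m}$, and choose $\eta>0$ so small that $W<\eta$ implies $CW<1$ and $V<\varepsilon$.

Let $p(0)\in\Omega$ and $W(p(0))<\eta$. If $W(p(0))=0$, the solution is constant. Otherwise, by uniqueness, it never meets the set of equilibria $\Md$, and so $0<W(p(t))<\eta$ by \eqref{eq:flow}. As long as the solution is in $B$, \eqref{eq:gradient} gives
\[
-\dot V=\frac{(CW)^{1/m}}{W}\,\|\nabla W\|^2\geq\|\nabla W\|=\|\dot p\|,
\]
and therefore
\begin{equation}\label{eq:length}
\int_0^t\|\dot p(s)\|\,ds\leq V(p(0))<\varepsilon.
\end{equation}
Thus the solution cannot reach the boundary of $B$. It exists for all $t\geq0$, its total length is at most $V(p(0))<\varepsilon$, and so it converges to a point $p_\infty$. By \eqref{eq:gradient} and $CW<1$, we have $\|\dot p(t)\|\geq W(p(t))\geq W(p_\infty)$ for all $t$. Since the length is finite, $W(p_\infty)=0$, that is, $p_\infty\in\Md$.

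Finally, given $p^*\in\Md$ and $\varepsilon>0$, let $\Omega$ be the open ball of radius $\varepsilon$ about $p^*$. Solutions that start in the neighborhood $\Omega\cap\{W<\eta\}$ of $p^*$ stay within $2\varepsilon$ of $p^*$ and converge to a point of $\Md$. In particular, $p^*$ is Lyapunov stable. Given a neighborhood $U$ of $\Md$, choose $\varepsilon$ for each $p^*$ so that the ball of radius $2\varepsilon$ about $p^*$ lies in $U$. The union of the resulting neighborhoods is the set $U'$ of Definition~\ref{def:las}. \qed

\end{document}
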